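\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\var}{\mathsf{var}}
\newcommand{\fool}{\mathsf{fool}}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}

\title{Resolution Quasi-Polynomially Simulates\\
Bottom-Up Knowledge Compilation\\
for Narrow Formulas or Few Restructurings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Groote and Zantema asked whether joining Ordered Binary Decision Diagrams
(OBDDs) can refute a formula in Conjunctive Normal Form (CNF) exponentially
faster than resolution. Tveretina claimed a polynomial simulation, but Buss,
Itsykson, Knop and Sokolov found a quasi-polynomial gap.

We study the question for bottom-up knowledge compilation in general. The
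lines may be OBDDs, sentential decision diagrams or arbitrary structured DNNF
circuits, and the variable order or vtree may change between joins. There is
no weakening or projection.

We prove that if a $k$-CNF in $n$ variables has such a refutation, of any
length, with circuits of size at most $s$, then it has a resolution refutation
of width $O(k\log s\log n)$. For clauses of arbitrary width, if the formula and
its refutation have size at most $N$ and the vtree changes at most $r$ times
along each path, we obtain resolution size $2^{O((r+1)\log^8N)}$. The
simulation is therefore quasi-polynomial whenever $k$ or $r$ is
polylogarithmic. The case where both are large remains open.

It follows that every formula of constant clause width that needs linear
resolution width, such as a random 3-CNF of constant density, needs
intermediate circuits of size $2^{\Omega(n)}$ in every bottom-up refutation.
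\end{abstract}

\section{Introduction}

There are two standard ways to show that a set of clauses is unsatisfiable.
One derives new clauses until the empty clause appears. The other builds
representations of ever larger conjunctions of the given clauses until one of
them has no models. This paper bounds the advantage that the second method can
have over the first.

{\bf Proof systems.}
The first method is resolution. The second is known as bottom-up knowledge
compilation. In the terminology of Atserias, Kolaitis and Vardi \cite{AKV04} it
uses the rules Axiom and Join, and omits Projection and Weakening. When its
lines are OBDDs \cite{B86} in one variable order, it is the system
OBDD($\wedge$).

Compilers go beyond this system in two respects. They replace the variable
order by a tree, called a vtree, which leads to sentential decision diagrams
(SDDs) \cite{D11} and to structured circuits in decomposable negation normal
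form (structured DNNFs) \cite{PD08}. They also restructure, that is, they
change the order or vtree between joins. The resulting systems are
OBDD($\wedge$,\,r) of Itsykson et al.\ \cite{IKRS20}, SDD($\wedge$,\,r) and
d-SDNNF($\wedge$,\,r) of Berkholz and Micun \cite{BM26}, and
str-DNNF($\wedge$,\,r) of de Colnet and Mengel \cite{CM22}, which contains the
others. We call a refutation in any of them a \emph{join refutation}.

{\bf Efficiency of proof systems.}
One system simulates another quasi-polynomially if every refutation of size $N$
in the second can be replaced by one of size $2^{(\log N)^{O(1)}}$ in the
first. Such a simulation rules out an exponential separation.

Both extensions of OBDD($\wedge$) add strength. Reordering shortens some
refutations exponentially \cite{IKRS20,BM26}, and even with reordering, OBDDs
do not simulate SDDs polynomially \cite{BM26}. So a simulation of
OBDD($\wedge$) does not by itself apply to these systems.

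{\bf Resolution versus compilation.}
Groote and Zantema \cite{GZ03} asked for CNFs with polynomial OBDD($\wedge$)
refutations that require exponential resolution refutations. Tveretina
\cite{T17} argued that there are none, and claimed a simulation with quadratic
overhead. That bound cannot hold: Buss, Itsykson, Knop and Sokolov
\cite{BIKS18} found CNFs of logarithmic width with polynomial OBDD($\wedge$)
refutations and no polynomial resolution refutations. Their gap is only
quasi-polynomial, so it does not decide the original question.

Two further extensions do give exponential gaps. One is to allow weakening
\cite{AKV04}. The other is to join read-once branching programs that need not
share an order \cite{BIKRS21}.

{\bf Previous work.}
Peltier \cite{P08} simulated OBDDs in extended resolution. Lower bounds for
join refutations with restructuring have been proved for particular families.
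Itsykson et al.\ \cite{IKRS20} treat Tseitin and pigeonhole formulas for OBDDs,
and de Colnet and Mengel \cite{CM22} treat Tseitin formulas for structured
DNNFs. Berkholz and Micun \cite{BM26} construct hard unsatisfiable formulas
from satisfiable ones that have no small circuit. Friedman and Xu \cite{FX13}
prove lower bounds for restricted OBDD refutations of random formulas.

{\bf Main result.}
Our first theorem places no restriction on the number of lines, on their reuse,
or on restructuring.

\begin{theorem}\label{thm:narrow}
Let $\varphi$ be a $k$-CNF in $n\ge2$ variables with a join refutation whose
circuits have size at most $s\ge2$. Then $\varphi$ has a resolution refutation
of width $O(k\log s\log n)$ and size $2^{O(k\log s\log^2n)}$.
\end{theorem}

Thus resolution width lower bounds for narrow formulas are memory lower bounds
for bottom-up compilation. The proof uses only that the lines have no large
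fooling sets, so it also covers tree tensor networks over any field. Its sharp
form, Theorem~\ref{thm:fool}, gives bounds $2^{\Omega(n)}$ for random $k$-CNFs
and for the pigeonhole principle.

Our second theorem allows clauses of any width. The \emph{restructuring depth}
of a refutation is the largest number of changes of vtree along one of its
paths.

\begin{theorem}\label{thm:wide}
Let $\varphi$ be a CNF with a join refutation of restructuring depth $r$. Let
$N\ge2$ bound the numbers of variables, clauses and lines, and the size of each
circuit. Then $\varphi$ has a resolution refutation of size
$2^{O((r+1)\log^8N)}$.
\end{theorem}

For $r=0$ this is a quasi-polynomial simulation of str-DNNF($\wedge$), and so
of SDD($\wedge$) and OBDD($\wedge$), on all CNFs. In particular, the formulas
that Groote and Zantema asked for do not exist. By \cite{BIKS18}, neither
simulation can be made polynomial. We do not obtain a quasi-polynomial bound
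when the clause width and the restructuring depth are both large.

We do not translate a refutation line by line. We assume that a bounded amount
of resolution has found no contradiction, and try to build a satisfying
assignment by cutting the variables into independent blocks. At any moment,
some join of the refutation shows how to make a further cut cheaply. Different
cuts may come from different vtrees, and this is why restructuring can be
handled.

Several ingredients are classical. Our live terms are a version of the
strategies of Atserias and Dalmau \cite{AD08}. The halving step adapts the
protocols of Aho, Ullman and Yannakakis \cite{AUY83} and of Lov\'asz and Saks
\cite{LS93}. The link between structured circuits and communication is
developed in \cite{BCMS16}, and our exponential potential is in the style of
Erd\H{o}s and Selfridge \cite{ES73}.

{\bf The remainder of the paper.}
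Section~\ref{sec:prelim} collects facts about structured circuits, and
Section~\ref{sec:systems} defines the two proof systems.
Section~\ref{sec:sim} shows how a join is used to cut blocks.
Section~\ref{sec:main} proves the theorems and their consequences, and
Section~\ref{sec:concl} discusses what is left open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Propositional Logic and Conjunctive Normal Forms}

Throughout, $V$ is a set of $n$ variables and logarithms are binary. A
\emph{clause} is a set of literals with no complementary pair, read as a
disjunction. Its \emph{width} is its size. A CNF is a set of clauses, and a
$k$-CNF has clauses of width at most $k$, where $k\ge1$.

A \emph{term} is a set of literals read as a conjunction. It is
\emph{consistent} if it has no complementary pair. A \emph{total assignment} is
a consistent term of size $n$. For a clause $C$, the term $\ov C$ consists of
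the negations of its literals, and a term $\tau$ \emph{falsifies} $C$ if
$\ov C\subseteq\tau$. For $X\subseteq V$ we write $C[X]$ and $\tau[X]$ for the
sets of those literals of $C$ and $\tau$ whose variables lie in $X$. For a
consistent term $\rho$, the CNF $\varphi|_\rho$ is obtained by making the
literals of $\rho$ true and simplifying.

\subsection{Structured Circuits}

A \emph{vtree} $T$ is a rooted tree whose leaves are the variables in $V$ and
whose inner nodes have two children. Let $V_v$ be the set of variables below a
node $v$.

\begin{definition}[Structured DNNF]\normalfont
A structured DNNF respecting $T$ is a circuit built from literals and constants
by disjunctions and binary conjunctions, with the following property. For each
conjunction there is a node of $T$, with children $v'$ and $v''$, such that the
variables below one input lie in $V_{v'}$ and those below the other lie in
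$V_{v''}$. Its size is the number of gates, including the input gates.
\end{definition}

An OBDD or SDD of size $s$ can be written as a structured DNNF of size $O(s)$,
with a vtree that depends only on its order or vtree. We use the familiar view
of these circuits as tree automata.

\begin{definition}[Automaton]\normalfont
A $T$-automaton with $S$ states has a set $Q_v$ of at most $S$ states and a
constraint at each node $v$. At an inner node the constraint relates the state
of $v$ to the states of its children. At a leaf it relates the state to the
value of the variable. A \emph{run} is a total assignment together with states
$q_v\in Q_v$ satisfying all constraints. The automaton \emph{represents} a CNF
$F$ if the assignments of its runs are exactly the models of $F$.
\end{definition}

\begin{lemma}\label{lem:aut}
If $F$ has a structured DNNF of size $s$ respecting $T$, then it is represented
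by a $T$-automaton with $s+1$ states.
\end{lemma}

\begin{proof}
Let $Q_v$ consist of the constant $1$ and the gates whose variables lie in
$V_v$. At an inner node $v$ with children $v',v''$, require that
$q_{v'}\wedge q_{v''}$ imply $q_v$. At a leaf, require that the value of the
variable satisfy the state. At the root, require also that the state be the
output gate. By induction from the leaves, the assignment of a run satisfies
all its states, so it is a model of $F$.

Conversely, let $z$ be a model. To choose states from the root downwards, it
suffices to show that every $g\in Q_v$ satisfied by $z$ is implied by
$g'\wedge g''$ for some $g'\in Q_{v'}$ and $g''\in Q_{v''}$ satisfied by $z$.
We use induction on $g$. If $g$ lies in $Q_{v'}$ or $Q_{v''}$, pair it with
$1$. Otherwise $g$ has variables on both sides. If it is a disjunction, pass to
a satisfied input. If it is a conjunction and one input has no variables, pass
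to the other input. In the remaining case, the vtree node of the conjunction is
the lowest common ancestor of its variables. This node is $v$, so the two
inputs form the required pair. \qed
\end{proof}

A \emph{cluster} is a nonempty connected set $A$ of nodes of $T$. We write
$\var(A)$ for the set of leaves of $T$ in $A$, and $C[A]$ for $C[\var(A)]$. The
\emph{trace} $\sigma_A$ of a run is the list of states $q_v$ for which the edge
from $v$ to its parent has exactly one end in $A$. A trace on $A$ \emph{guards}
a clause $C$ if every run with that trace satisfies $C[A]$.

\begin{lemma}\label{lem:paste}
Let the clusters $A_1,\dots,A_t$ partition $T$, and let $\omega$ be a run of a
$T$-automaton representing $F$.
\begin{enumerate}
\item[(a)] If, for each $i$, the run $\omega_i$ has the same trace on $A_i$ as
$\omega$, then some run agrees with $\omega_i$ on $\var(A_i)$ for all $i$.
\item[(b)] Every $C\in F$ is guarded by the trace of $\omega$ on some $A_i$.
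\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take the states and values in $A_i$ from $\omega_i$. If a node in
$A_i$ has a child in another cluster $A_j$, that child has the same state in
$\omega_i$, $\omega$ and $\omega_j$. Hence all constraints hold. If (b) failed,
we could choose each $\omega_i$ to falsify $C[A_i]$, and (a) would give a run
falsifying $C$. \qed
\end{proof}

\subsection{Fooling Sets}

Let $X\subseteq V$ and $Y=V\setminus X$. The \emph{crossovers} of two total
assignments $z,z'$ are $z[X]\cup z'[Y]$ and $z'[X]\cup z[Y]$. A \emph{fooling
set} for a formula $F$ is a set of models, any two of which have a crossover
that is not a model. Let $\fool_X(F)$ be the largest size of a fooling set. It
is zero exactly when $F$ is unsatisfiable. Put
$\fool_T(F)=\max_v\fool_{V_v}(F)$, where $v$ ranges over the nodes of $T$.

The next lemma is standard. Part (b) is the argument of Dietzfelbinger,
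Hromkovi\v{c} and Schnitger \cite{DHS96}.

\begin{lemma}\label{lem:fool}
\begin{enumerate}
\item[(a)] If a $T$-automaton with $S$ states represents $F$, then
$\fool_T(F)\le S$.
\item[(b)] Let $f$ be a function from total assignments to a field that is
nonzero exactly on the models of $F$. If the matrix $(f(\alpha\cup\beta))$,
indexed by assignments $\alpha$ to $X$ and $\beta$ to $Y$, has rank at most
$R$, then $\fool_X(F)\le R^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
If two runs have the same state at $v$, both crossovers for $X=V_v$ are models
by Lemma~\ref{lem:paste}(a). This gives (a). For (b), index a matrix $M$ by a
fooling set and put $M_{z,z'}=f(z[X]\cup z'[Y])$. The entrywise product of $M$
and its transpose is diagonal and nonsingular, and has rank at most $R^2$. \qed
\end{proof}

The following property is special to CNFs.

\begin{lemma}\label{lem:add}
For every CNF $F$, clause $C\in F$ and term $\tau$,
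\[
\fool_X(F\wedge\tau\wedge\ov C[X])+\fool_X(F\wedge\tau\wedge\ov C[Y])
\le\fool_X(F\wedge\tau).
\]
\end{lemma}

\begin{proof}
Let $U$ and $U'$ be fooling sets for the two formulas on the left. A term
contained in two assignments is contained in their crossovers, so both sets are
fooling sets for $F\wedge\tau$. For $z\in U$ and $z'\in U'$, the crossover
$z[X]\cup z'[Y]$ falsifies $C$. Hence $U$ and $U'$ are disjoint, and their
union is a fooling set. \qed
\end{proof}

\subsection{Notations and Technical Background}\label{sec:hier}

For Theorem~\ref{thm:wide} we need a balanced decomposition of each vtree. A
cluster with $q\ge2$ nodes has a node whose removal leaves at most three
components, each of size at most $q/2$. The largest component has at least
$\lceil(q-1)/3\rceil\ge q/4$ nodes. Deleting the edge that leads to it divides
the cluster into two clusters of size at most $3q/4$.

Starting from the whole of $T$, repeat this until single nodes remain. The
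result is a binary tree of clusters, which we fix and call the \emph{hierarchy}
of $T$. Its depth is at most
\[
d=\lceil\log_{4/3}(2n)\rceil .
\]
Children, ancestors and depths of clusters always refer to the hierarchy. Each
division adds one boundary edge to each part. So for an automaton with $S$
states, a cluster of the hierarchy has at most $S^d$ traces.

\section{Compilation and Resolution as Proof Systems}\label{sec:systems}

Without weakening or projection, each line of a compilation is equivalent to a
set of input clauses. We take that set to be the line, so that restructuring
needs no rule of its own.

\begin{definition}[Join refutation]\normalfont
A \emph{join derivation} from a CNF $\varphi$ is a sequence of \emph{lines}
$F_1,\dots,F_L\subseteq\varphi$, each obtained by one of two rules:
\begin{itemize}
\item \textsf{Axiom}: $F_i=\{C\}$ for some $C\in\varphi$;
\item \textsf{Join}: $F_i=F_j\cup F_l$ with $j,l<i$. The lines $F_j$ and $F_l$
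are the \emph{premises}, and a vtree $T_i$ is attached to the join.
\end{itemize}
It is a \emph{join refutation} if $F_L$ is unsatisfiable. We use three
measures.
\begin{itemize}
\item The \emph{circuit size} is at most $s$ if both premises of every join
$F_i$ have structured DNNFs of size at most $s$ respecting $T_i$.
\item The \emph{fooling number} is at most $S$ if both premises $G$ of every
join $F_i$ satisfy $\fool_{T_i}(G)\le S$.
\item The \emph{restructuring depth} is the largest number of changes of vtree
along a sequence of joins, each of which is a premise of the next.
\end{itemize}
\end{definition}

A refutation in any of the systems of \cite{IKRS20,CM22,BM26} without
weakening, with lines of size at most $s$, gives a join refutation of circuit
size $O(s)$. By Lemmas~\ref{lem:aut} and \ref{lem:fool}(a), circuit size $s$
implies fooling number at most $s+1$. By Lemma~\ref{lem:fool}(b), the fooling
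number is at most $R^2$ if the models of each premise form the support of a
tree tensor network on $T_i$ with bond dimension $R$.

\begin{lemma}\label{lem:restrict}
Let $F$ be a line of a join derivation from $\varphi$ with fooling number at
most $S$. If $F|_\rho$ is unsatisfiable, then $\varphi|_\rho$ has a join
refutation over the unassigned variables with fooling number at most $S$.
\end{lemma}

\begin{proof}
Restrict every line by $\rho$. Delete the lines left without clauses, and
replace a join that loses a premise by its other premise. Remove the assigned
leaves from the vtrees and contract. Every set $V_v$ of a new vtree is the
unassigned part of such a set in the old one, and adding $\rho$ to the members
of a fooling set for $G|_\rho$ gives a fooling set for $G$. \qed
\end{proof}

\begin{definition}[Resolution refutation]\normalfont
A resolution derivation from $\varphi$ starts with the clauses of $\varphi$.
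Each \emph{step} adds a clause $C\cup D$, where $C\cup\{x\}$ and
$D\cup\{\neg x\}$ are already present. It is a refutation if it contains the
empty clause. Its size is its number of clauses, and its width is the largest
width of a clause in it.
\end{definition}

\section{Simulating Compilation by Resolution}\label{sec:sim}

Fix a CNF $\varphi$ with $m$ clauses and a join refutation of it. Both
simulations have the same outline.
\begin{enumerate}
\item We perform a bounded number of resolution steps, and suppose that the
empty clause has not appeared.
\item We partition the variables into blocks. Each block remembers a term that
falsifies no derived clause, and is responsible for some of the clauses.
\item A suitable join lets us cut blocks into smaller ones while adding little
to their memories.
\item Small blocks can be assigned independently. This produces a model of an
unsatisfiable formula.
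\end{enumerate}

\subsection{Configurations}

Given a resolution derivation $\cD$, call a term \emph{live} if it is
consistent and falsifies no clause of $\cD$. Subsets of live terms are live.

\begin{lemma}\label{lem:sat}
For every family $\cM$ of terms there is a resolution derivation $\cD$ from
$\varphi$ with at most $|\cM|$ steps such that:
\begin{enumerate}
\item[(a)] each added clause is falsified by a member of $\cM$;
\item[(b)] if $\rho\in\cM$ is live and $x\in V$, then $\rho\cup\{x\}$ or
$\rho\cup\{\neg x\}$ is live.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with $\cD=\varphi$. If (b) fails for $\rho$ and $x$, then $\rho$ does not
assign $x$. Its two extensions falsify clauses $D\cup\{\neg x\}$ and
$C\cup\{x\}$, where $\rho$ falsifies $C\cup D$. Add this resolvent. The term
$\rho$ is never live again, so this happens at most $|\cM|$ times. \qed
\end{proof}

For the rest of this section, fix a derivation $\cD$ from $\varphi$ without the
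empty clause. The empty term is then live.

\begin{definition}[Configuration]\normalfont
A \emph{configuration} is a partition of $V$ into \emph{blocks}, with a live
term $\rho_B$ for each block $B$, called its \emph{memory}.
\begin{itemize}
\item A term $\tau$ is \emph{admissible} if $\rho_B\cup\tau[B]$ is live for
every block $B$. It is \emph{held} if $\tau[B]\subseteq\rho_B$ for every block
$B$.
\item A block $B$ \emph{secures} a clause $C$ if $\rho_B\cup\ov C[B]$ is not
live. A clause is \emph{secured} if some block secures it, that is, if $\ov C$
is not admissible. A line is secured if all its clauses are.
\item To \emph{commit} an admissible term $\tau$, replace every $\rho_B$ by
$\rho_B\cup\tau[B]$.
\item To \emph{cut} a block $B$ along $X\subseteq V$, replace it by the
nonempty sets among $B\cap X$ and $B\setminus X$. Each inherits the whole
memory $\rho_B$.
\end{itemize}
\end{definition}

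\begin{example}\normalfont
Let $\cD=\{x\vee y\}$, with one block $\{x,y\}$ and empty memory. The clause is
secured. If we cut the block at once, the term $\{\neg x,\neg y\}$ becomes
admissible and the clause is no longer secured. If we first commit $\neg x$,
both new blocks remember $\neg x$, and the block $\{y\}$ secures the clause. So
a memory may mention variables outside its block.
\end{example}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] Subsets of admissible terms are admissible, and held terms are
admissible.
\item[(b)] After $\tau$ is committed, a term $\tau'$ is admissible if and only
if $\tau\cup\tau'$ was admissible before.
\item[(c)] A committed term is held, and remains held after further commitments
and cuts.
\item[(d)] If $B$ secures $C[X]$, then $B$ meets $X$ and $B$ secures $C$. After
$B$ is cut along $X$, the block $B\cap X$ secures $C$.
\end{enumerate}
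\end{lemma}

\begin{proof}
Parts (a)--(c) are immediate from the definitions. In (d), the term $\rho_B$ is
live and $\rho_B\cup\ov C[B\cap X]$ is not. This gives all three claims. \qed
\end{proof}

By (a) and (b), a commitment keeps secured clauses secured. Also, the union of
several terms committed in succession was admissible before the first of them.

Each simulation will declare certain terms to be \emph{short}. In both, the
empty term is short, shortness does not depend on the memories, and short terms
stay short when blocks are cut.

\begin{definition}[Exposed line]\normalfont
A line $F$ is \emph{exposed} if $F\wedge\tau$ is unsatisfiable for some short
admissible term $\tau$. We then say that $\tau$ exposes $F$.
\end{definition}

A commitment cannot expose a line that was not exposed before. A cut can,
because it may create admissible terms. Section~\ref{sec:inv} deals with this.

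\subsection{Simulation of the Join Rule for Narrow Clauses}\label{sec:narrow}

Suppose that $\varphi$ is a $k$-CNF. Let $S\ge1$ and
$a=k(\lfloor\log S\rfloor+1)$. In this subsection a term is \emph{short} if it
has at most $a$ literals.

\begin{lemma}\label{lem:narrow}
Let $F=G_1\cup G_2$ be secured, where neither $G_1$ nor $G_2$ is exposed. Let
$B$ be a block, and let $X\subseteq V$ satisfy $\fool_X(G_i)\le S$ for $i=1,2$.
Then we can commit at most $2a$ literals and cut $B$ along $X$ so that $F$
remains secured.
\end{lemma}

\begin{proof}
Put $Y=V\setminus X$ and start with $\tau=\emptyset$. Suppose that, for some
$C\in G_1$, neither $C[X]$ nor $C[Y]$ is secured. Then $\ov C[X]$ and
$\ov C[Y]$ are both admissible. By Lemma~\ref{lem:add}, adding one of them to
$\tau$ at least halves $\fool_X(G_1\wedge\tau)$. Commit that term, add it to
$\tau$, and repeat.

If this happened $\lfloor\log S\rfloor+1$ times, we would have
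$\fool_X(G_1\wedge\tau)<1$, so $G_1\wedge\tau$ would be unsatisfiable. But
$\tau$ would be short and admissible in the original configuration, in which
$G_1$ is not exposed. Hence the process stops with $|\tau|\le a$.

Do the same for $G_2$, which is still not exposed. Now $C[X]$ or $C[Y]$ is
secured for every $C\in F$. By Lemma~\ref{lem:basic}(d), the clause $C$ is
secured after the cut, whether or not the securing block is $B$. \qed
\end{proof}

\subsection{Simulation of the Join Rule for Wide Clauses}\label{sec:wide}

Falsifying part of a wide clause may add to the memory of every block, so we
cannot afford to cut the blocks one at a time. We show that one join allows
many cuts at once. Fix $S\ge2$ and put
\[
t=\lceil\log m\rceil+1,\qquad
\varepsilon=\frac1{2td},\qquad
p=\Big\lfloor\frac{32d^3\log S}{\varepsilon}\Big\rfloor+1 .
\]
In this subsection a term $\tau$ is \emph{short} if, for each block $B$, the
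term $\tau[B]$ is a union of at most $p$ terms $\ov C[B\cap\var(A)]$. Here
$C\in\varphi$, and $A$ belongs to the hierarchy of some vtree of the
refutation.

A \emph{frontier} for $T$ is a partition of $T$ into clusters of its hierarchy
such that every block is contained in $\var(P)$ for one of these clusters $P$.
A frontier cluster is \emph{open} if it has at least two nodes, and its
\emph{weight} is then $|P|^2$. The weight $\Phi$ of the frontier is the total
weight of its open clusters.

For an open cluster $P$, let $\cN(P)$ consist of the children of $P$ and the
children of its ancestors. Thus $|\cN(P)|\le2d$. Each member of $\cN(P)$ is
either a union of frontier clusters or a child of $P$.

Let a $T$-automaton represent a line $G$, and let $\mu$ be a probability
distribution on its runs. A cluster $A$ is \emph{unstable} if there is a clause
$C\in G$ such that
\[
\Pr_\mu[\sigma_A\text{ guards }C]\ge\varepsilon
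\quad\text{and}\quad C[A]\text{ is not secured.}
\]
An open cluster $P$ is \emph{good} if no member of $\cN(P)$ is unstable. For
fixed $\mu$, good clusters remain good after commitments.

\begin{lemma}\label{lem:entropy}
Let $G$ be a line that is not exposed and is represented by a $T$-automaton
with $S$ states. Given a frontier for $T$ of weight $\Phi>0$, we can commit a
short term and choose $\mu$ so that the good clusters have total weight at
least $7\Phi/8$.
\end{lemma}

\begin{proof}
Let $\lambda(A)$ be the total weight of the open clusters $P$ with
$A\in\cN(P)$. We consider only clusters with $\lambda(A)>0$, and we have
$\sum_A\lambda(A)\le2d\Phi$. It suffices to make the sum of $\lambda(A)$ over
the unstable clusters at most $\Phi/8$.

For a term $\tau$ with $G\wedge\tau$ satisfiable, define
\[
\Psi(\tau)=\max_\mu\sum_A\lambda(A)\,H_\mu(\sigma_A).
\]
Here $H$ is Shannon entropy, and $\mu$ ranges over the distributions on runs
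whose assignment contains $\tau$. A cluster has at most $S^d$ traces, so
\begin{equation}\label{eq:range}
0\le\Psi(\tau)\le2d^2\Phi\log S .
\end{equation}

Start with $\tau=\emptyset$, and let $\mu$ attain $\Psi(\tau)$. If the sum of
$\lambda(A)$ over the unstable clusters is at most $\Phi/8$, stop. Otherwise
divide the unstable clusters into $2d$ classes, according to their depth and to
whether they are first or second children. Some class $\cA$ satisfies
$\sum_{A\in\cA}\lambda(A)>\Phi/(16d)$.

The members of $\cA$ are disjoint, no two of them are siblings, and each is a
union of frontier clusters or a child of one. So each frontier cluster meets at
most one of them, and each block meets at most one set $\var(A)$ with
$A\in\cA$. For each $A\in\cA$, choose a clause $C_A$ that makes it unstable.
Each term $\ov{C_A}[A]$ is admissible, and therefore so is their union. Commit
this union, and let $\tau'$ be its union with $\tau$. Then repeat with $\tau'$
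in place of $\tau$.

In each of the first $p$ steps, $\tau'$ is short and was admissible in the
original configuration. As $G$ was not exposed, $G\wedge\tau'$ is satisfiable.
Let $\mu'$ attain $\Psi(\tau')$. Let a fair coin $c$ choose between $\mu$ and
$\mu'$, giving the mixture $\nu$. For every cluster $A$,
\[
H_\nu(\sigma_A)-\tfrac12H_\mu(\sigma_A)-\tfrac12H_{\mu'}(\sigma_A)
=I(c;\sigma_A)=1-H(c\mid\sigma_A)\ge0 .
\]
If $A\in\cA$, every run in the support of $\mu'$ falsifies $C_A[A]$. A trace
that guards $C_A$ therefore determines the coin. Such a trace occurs with
probability at least $\varepsilon/2$ under $\nu$, so
$I(c;\sigma_A)\ge\varepsilon/2$. Since $\nu$ is allowed in the definition of
$\Psi(\tau)$,
\[
\Psi(\tau)\ge\tfrac12\Psi(\tau)+\tfrac12\Psi(\tau')
+\frac\varepsilon2\sum_{A\in\cA}\lambda(A).
\]
Thus each step decreases $\Psi$ by more than $\varepsilon\Phi/(16d)$. By
\eqref{eq:range} and the choice of $p$, the process stops after fewer than $p$
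steps. The union of the committed terms is then short. \qed
\end{proof}

\begin{lemma}\label{lem:wide}
Let $F=G_1\cup G_2$ be secured, where $G_1$ and $G_2$ are not exposed and are
represented by $T$-automata with $S$ states. Given a frontier for $T$ of weight
$\Phi>0$, we can commit two short terms and cut some blocks so that $F$ remains
secured and there is a frontier for $T$ of weight at most $55\Phi/64$. Each
block is cut at most once, along $\var(A)$ for a cluster $A$ of the hierarchy.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:entropy} to $G_1$ and then to $G_2$, obtaining $\mu_1$ and
$\mu_2$. The open clusters that are good for both have weight at least
$3\Phi/4$. For $C\in F$, let $D(C)$ be the set of frontier clusters whose
variables include a block that now secures $C$. This set is nonempty.

Form a set $\cQ$ by including each cluster that is good for both premises
independently with probability $1/2$. By symmetry, $\cQ$ has weight at least
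$3\Phi/8$ with probability at least $1/2$. The probability that it contains
some set $D(C)$ with $|D(C)|>t$ is at most $m2^{-t-1}\le1/4$. Fix a set $\cQ$
of weight at least $3\Phi/8$ that contains no such $D(C)$.

Replace each $P\in\cQ$ by its two children, and cut the blocks in $\var(P)$
accordingly. This gives a new frontier. The children of $P$ have total weight
at most $(\frac9{16}+\frac1{16})|P|^2=\frac58|P|^2$. So the new frontier has
weight at most $\Phi-\frac38\cdot\frac38\Phi=55\Phi/64$.

It remains to check that each $C\in F$ is still secured. If
$D(C)\not\subseteq\cQ$, a block that secures $C$ has not been cut. So suppose
that $D(C)\subseteq\cQ$, in which case $|D(C)|\le t$. Start with the root of
the hierarchy, and replace a cluster by its children whenever it belongs to
$D(C)$ or is an ancestor of a member of $D(C)$. This yields a partition $\cA$
of $T$ into at most $td+1\le1/\varepsilon$ clusters. Each of them lies in
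$\cN(P)$ for some $P\in D(C)$, and both children of every $P\in D(C)$ belong to
$\cA$.

Let $C\in G_i$. By Lemma~\ref{lem:paste}(b), there is an $A\in\cA$ whose trace
guards $C$ with probability at least $\varepsilon$ under $\mu_i$. The members
of $D(C)$ were good, so before the cuts some block $B$ secured $C[A]$. By
Lemma~\ref{lem:basic}(d), this block meets $\var(A)$ and secured $C$. Hence
$B\subseteq\var(P)$ for some $P\in D(C)$, and $A$ meets $P$. It follows that
$A$ is a child of $P$. So $B$ has been cut along $\var(A)$, and
$B\cap\var(A)$ secures $C$. \qed
\end{proof}

\subsection{Invariant}\label{sec:inv}

The two simulations of the Join rule need premises that are not exposed. When a
cut exposes a premise, we discard the other clauses and continue with that
premise. We maintain the following invariant.
\begin{quote}
(I) There are a secured line $F$ and a short held term $\tau$ such that
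$F\wedge\tau$ is unsatisfiable.
\end{quote}
The \emph{initial configuration} has the single block $V$ with empty memory. It
secures every clause of $\varphi$, so (I) holds for the last line and the empty
term.

\begin{lemma}\label{lem:descent}
If (I) holds for $F$, then by passing from $F$ to premises zero or more times
we reach a join that is secured and exposed, and whose premises are not
exposed.
\end{lemma}

\begin{proof}
The line $F$ is exposed, because held terms are admissible. Pass to an exposed
premise for as long as there is one. Every line visited is a subset of $F$, and
so is secured. We cannot arrive at an axiom $\{C\}$. Indeed, an admissible term
is consistent, so if it exposes $\{C\}$ it contains $\ov C$. Then $\ov C$ is
admissible, and $C$ is not secured. \qed
\end{proof}

A \emph{round} consists of three actions. We move to the join given by
Lemma~\ref{lem:descent}. We commit a short term that exposes it. Then we apply
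Lemma~\ref{lem:narrow} or Lemma~\ref{lem:wide} to it. The second action keeps
the join secured and its premises unexposed, as the third requires. At the end
the join is still secured, and the exposing term is short and held. Hence every
round preserves (I).

\begin{lemma}\label{lem:end}
If (I) holds, no total assignment is admissible.
\end{lemma}

\begin{proof}
Suppose that $z$ is total and admissible. For every block $B$, the term
$\rho_B\cup z[B]$ is consistent and $\tau[B]\subseteq\rho_B$. Hence
$\tau\subseteq z$. So $z$ falsifies some $C\in F$, which makes $\ov C$
admissible although $C$ is secured. \qed
\end{proof}

\section{The Main Result}\label{sec:main}

It remains to bound the memories. For narrow clauses there may be almost $n$
rounds, and we have no control over which blocks receive the committed
literals. We do control which block is cut, and this is enough.

\begin{theorem}\label{thm:fool}
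Let $\varphi$ be a $k$-CNF in $n$ variables with a join refutation of fooling
number at most $S\ge1$. Put
\[
a=k(\lfloor\log S\rfloor+1),\qquad w=12a\log(2+n/a).
\]
Then $\varphi$ has a resolution refutation of width at most $w$ with at most
$(2n+1)^w$ steps.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:sat} to the family $\cM$ of all terms with at most $w$
literals. The derivation $\cD$ satisfies both bounds. Suppose that it does not
contain the empty clause.

Put $b=3a$, and call a block \emph{large} if it has more than $b$ variables.
Define
\[
W(B)=|B|^2\,2^{|\rho_B|/(2b)},\qquad
\Theta=\sum_{B\text{ large}}W(B).
\]
Starting from the initial configuration, perform rounds for as long as a large
block exists, with short terms as in Section~\ref{sec:narrow}.

At the start of a round, let $B^*$ be a large block for which $W(B^*)$ is
greatest, and call this value $M$. The vtree of the join used in the round has
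a node $v$ with
\[
|B^*|/3\le|B^*\cap V_v|\le2|B^*|/3 .
\]
To find it, descend from the root to the child containing more of $B^*$ until
the upper bound holds. Apply Lemma~\ref{lem:narrow} with the block $B^*$ and
$X=V_v$. Each round increases the number of blocks, so the process ends.

We claim that no round increases $\Theta$. The round commits at most $3a=b$
literals. If the block $B$ receives $b_B$ new literals, then
$\sum_Bb_B\le b$. By convexity,
$2^{b_B/(2b)}-1\le(\sqrt2-1)\,b_B/b$, so the commitments increase $\Theta$ by
at most $(\sqrt2-1)M$. The cut replaces $B^*$ by two blocks with the same
memory, whose squared sizes sum to at most $\frac59|B^*|^2$. It therefore
decreases $\Theta$ by at least $\frac49M$. Since $\frac49>\sqrt2-1$, the claim
follows.

Initially $\Theta\le n^2$. Hence, at the start of every round, every large
block satisfies $|\rho_B|\le4b\log(n/b)$.

Suppose that $n>b$, and let $B$ be a block of the final configuration. It was
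created by cutting a large block, with a memory of size at most
$4b\log(n/b)+b$. Afterwards it received only literals over $B$, and
$|B|\le b$. So every consistent extension of $\rho_B$ by literals over $B$ has
size at most
\[
4b\log(n/b)+2b=12a\log(n/a)-(12\log3-6)a\le w .
\]
If $n\le b$, there are no rounds, and every such extension has size at most
$n\le w$.

In either case, repeated use of Lemma~\ref{lem:sat}(b) gives an assignment
$z_B$ to the variables of $B$ such that $\rho_B\cup z_B$ is live. The union of
the $z_B$ is an admissible total assignment. This contradicts
Lemma~\ref{lem:end}. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:narrow}]
Apply Theorem~\ref{thm:fool} with $S=s+1$. The formula itself has at most
$(2n+1)^k$ clauses. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:wide}]
If the refutation has no join, then $\varphi$ contains the empty clause.
Otherwise put $S=N+1$. By Lemma~\ref{lem:aut}, the premises of each join are
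represented by automata with $S$ states on its vtree. We use the short terms of
Section~\ref{sec:wide}, for which $p=O(\log^6N)$. Put
\[
R=(r+1)\lceil\log_{64/55}(4n^2)\rceil .
\]
Let $K\le4N^2$ be the total number of clusters in the hierarchies of the vtrees
of the refutation.

Let $\cM$ consist of the terms that can be formed as follows. Choose clusters
$A_1,\dots,A_R$ among these $K$, and put $B_1=V$ and
$B_{i+1}=B_i\cap\var(A_i)$. For each $i\le R$, choose at most $3p$ terms
$\ov C[B_i\cap\var(A)]$, where $C\in\varphi$ and $A$ is one of the $K$
clusters. Take the union of all the chosen terms. Then
\[
|\cM|\le\big(K(mK+1)^{3p}\big)^R=2^{O((r+1)\log^8N)} .
\]
Apply Lemma~\ref{lem:sat} to $\cM$, and suppose that $\cD$ does not contain the
empty clause.

Perform rounds from the initial configuration, using Lemma~\ref{lem:wide}. In
the first round, and whenever the vtree of the join differs from that of the
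previous round, use the frontier whose only cluster is the whole vtree. It is a
frontier for every partition into blocks, and its weight is less than $4n^2$.
In all other rounds, use the frontier produced by the previous round. Stop as
soon as every block is a single variable. Until then every frontier has
positive weight, so Lemma~\ref{lem:wide} applies.

By Lemma~\ref{lem:descent}, the joins used in successive rounds lie along one
path of the refutation. The vtree therefore changes at most $r$ times. Between
changes, each round multiplies the integer weight of the frontier by at most
$55/64$. Hence the process stops within $R$ rounds.

Each round commits three short terms and cuts each block at most once. So the
memory of a final block belongs to $\cM$: take for $B_i$ the block that
contains it at the start of round $i$. Each final block is a single variable,
and Lemma~\ref{lem:sat}(b) gives it a value that keeps its memory live. These
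values form an admissible total assignment, contradicting
Lemma~\ref{lem:end}. \qed
\end{proof}

Theorem~\ref{thm:fool} turns width lower bounds into lower bounds on
intermediate results.

\begin{corollary}\label{cor:lower}
Let $\varphi$ be a $k$-CNF in $n$ variables whose resolution refutations all
have width at least $w_0$. If $\varphi$ has a join refutation of fooling number
at most $S\ge1$, then
\[
\log S\ge\frac{w_0}{12k\log(n+2)}-1 .
\]
If $k$ is constant and $w_0=\Omega(n)$, then $S=2^{\Omega(n)}$. In particular,
whatever their length and restructuring depth, join refutations need circuit
size $2^{\Omega(n)}$ for:
\begin{enumerate}
\item[(a)] random $k$-CNFs with $n$ variables and $\Delta n$ clauses, for fixed
$k\ge3$ and $\Delta>0$, with probability tending to $1$;
\item[(b)] the pigeonhole formulas with $n+1$ pigeons and $n$ holes.
\end{enumerate}
\end{corollary}

\begin{proof}
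Theorem~\ref{thm:fool} gives $w_0\le12a\log(2+n/a)$, where
$1\le a\le k(\log S+1)$. This proves the first bound. Since $x\log(2+1/x)$
tends to $0$ with $x$, the assumption $w_0=\Omega(n)$ forces $a=\Omega(n)$.

The formulas in (a) have no resolution refutation of width less than $cn$, for
a constant $c>0$, with probability tending to $1$ \cite{CS88,BW01}. In (b), set
to false all variables outside a suitable bipartite expander of constant left
degree. The restricted formula has constant clause width and $O(n)$ variables,
and needs resolution width $\Omega(n)$ \cite{BW01}. Now apply
Lemma~\ref{lem:restrict}. \qed
\end{proof}

The simulation also survives if the compiler learns narrow clauses from its
circuits. With this addition, compilation characterises resolution width up to
a logarithmic factor.

A \emph{$(k,S)$-learning refutation} of a $k$-CNF $\varphi$ is a sequence
$E_1,\dots,E_l$ of clauses of width at most $k$, ending with the empty clause,
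with the following property. Each $E_i$ is implied by a line of a join
derivation from $\varphi\cup\{E_1,\dots,E_{i-1}\}$ of fooling number at most
$S$, where $S\ge1$.

\begin{corollary}
Let $\varphi$ be an unsatisfiable CNF in $n\ge2$ variables without the empty
clause. Let $w^*$ be the least width of a resolution refutation of $\varphi$.
Let $a^*$ be the least value of $k(\lfloor\log S\rfloor+1)$ for which $\varphi$
has a $(k,S)$-learning refutation. Then
$a^*/2\le w^*\le O(a^*\log n)$.
\end{corollary}

\begin{proof}
For a single clause $C$ we have $\fool_X(C)\le2$. Indeed, among any three
models, two satisfy $C[X]$ or two satisfy $C[V\setminus X]$, and their
crossovers satisfy $C$. A resolvent is implied by the join of its two parents.
So a resolution refutation of width $w^*$ gives a $(w^*,2)$-learning
refutation, and $a^*\le2w^*$.

Conversely, take a $(k,S)$-learning refutation, and let $w$ be as in
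Theorem~\ref{thm:fool}. By that theorem and Lemma~\ref{lem:restrict}, the
restriction of $\varphi\cup\{E_1,\dots,E_{i-1}\}$ by $\ov{E_i}$ has a
resolution refutation of width at most $w$. Restoring the deleted literals
gives a derivation of a subclause of $E_i$ in width at most $w+k$. Replacing
initial clauses by subclauses does not increase the width needed to derive a
subclause of the conclusion. These derivations therefore combine into a
refutation of $\varphi$ of width at most $w+k$. \qed
\end{proof}

\section{Conclusions}\label{sec:concl}

On formulas of polylogarithmic clause width, no choice of structured circuits,
vtrees, restructuring steps or order of joins gives bottom-up compilation more
than a quasi-polynomial advantage over resolution. The same holds on all CNFs
when the restructuring depth is polylogarithmic. So the conclusion that
Tveretina aimed at, that joins give no exponential advantage on CNFs, holds
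well beyond OBDDs in a fixed order, although a polynomial simulation is
impossible.

The case of wide clauses together with many restructurings is open. The proof
of Theorem~\ref{thm:fool} needs each round to commit few literals in total,
while the proof of Theorem~\ref{thm:wide} loses its frontier at each change of
vtree. We also do not know whether the factor $\log n$ in
Theorem~\ref{thm:narrow} is needed for constant $k$, and we have not tried to
reduce the exponent $8$ in Theorem~\ref{thm:wide}.

\end{document}
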